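# The Implicit Bias of Adam at Every Level of Mini-Batch Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adam's memory adds a correction to its update. The average of this correction over mini-batch orders is used to predict whether training favors flat or sharp regions. Cattaneo and Shigida computed the average to second order in the mini-batch noise, with a formal remainder. We compute it at an arbitrary noise-to-signal ratio $\lambda$, to every order in $1-\beta_2$, for sampling without replacement. The remainder and its derivatives in $(\beta_1,\beta_2)$ are bounded uniformly in the noise level and the batch size. The second-order formula follows as a special case, but the conclusions drawn from it change. It predicts that the preferred $\beta_2$ and $\beta_1$ reverse at $\lambda\approx1/2$ and $\lambda\approx1$. In a model where all the other simplifications behind that prediction are exact, we prove that both thresholds are artifacts of truncation. For $\beta_2$ near one, the dependence on $\beta_1$ never reverses. The dependence on $\beta_2$ does reverse if the noise has kurtosis below $19/3$, at $\lambda$ of order $(1-\beta_1)/(1-\beta_2)^2$, and we find the sharp constant.

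## 1 Introduction

Training with Adam [1] requires a batch size $b$ and two momentum parameters $(\beta_1,\beta_2)$. Sweeps show that these choices interact: small batches tend to call for a larger $\beta_2$ [2, 3].

Cattaneo and Shigida [4] proposed an explanation through implicit bias. They replace Adam by a memoryless iteration with a correction term and average that term over permutations of the data. Their main theorem expands the average to second order in the noise. After simplification, the result is a multiple of the gradient of the sharpness proxy $\|\nabla\mathcal L\|_1$. The coefficient $C_{\rm total}$ is affine in $\lambda=\mathcal B_{\rm simple}/b$, where $\mathcal B_{\rm simple}$ is the simple noise scale. Its monotonicity in $\beta_2$ flips near $\lambda=1/2$, and its monotonicity in $\beta_1$ flips near $\lambda=1$.

At these values the noise is comparable to the gradient, so the omitted terms need not be small. The authors accordingly describe their predictions as directional. What is the average correction when the noise is not small, and do the directions survive?

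This paper makes four contributions.

1. We expand the average correction to every order in $1-\beta_2$, with a non-asymptotic remainder that is uniform in the noise-to-signal ratio (Theorems 3.2 and A.1). Gradient components may vanish. The bound also covers derivatives in the betas, so it can decide monotonicity.
2. We recover the main theorem of [4], with a proved error bound in place of its formal remainder (Corollary 3.3).
3. In a model where the simplifications of [4] are exact, $C_{\rm total}$ is the tangent line at $\lambda=0$ of a nonlinear coefficient $C_{\rm exact}$. We locate the true reversal in $\beta_2$ and show that there is none in $\beta_1$ (Propositions 3.4 and 3.5).
4. For Gaussian noise we give versions with numerical constants that cover the ranges of betas studied in [4].

Like the theorem they improve, our results concern the average correction at a fixed parameter. They are not statements about validation loss, and they do not dispute the experiments in [4].

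### 1.1 Related Work

**Implicit bias of memory.** Gradient-norm regularization was found by backward error analysis in [5], and averaging over batch orders is due to [6]. The full-batch correction of Adam appears in [7], and the memory-removal theorem in [8]. A related lag term, proportional to the difference of the two memory lengths, is studied in [9]. The closest work is [4], whose framework we adopt. We know of no earlier formula for Adam's average correction beyond second order in the noise.

**The mean update of Adam.** Reading Adam as a sign update damped by the relative variance goes back to [10]. Dereich and Jentzen [11, Section 8] give a two-term Taylor approximation of the mean update for independent samples; see also [12]. For shuffled data and $\beta_2\to1$, the works [13, 14] approximate the update by the gradient divided by the root mean square of the batch gradients. We take from this literature the idea of centering the denominator at its mean. These approximations concern the main term of the update, whereas the implicit bias studied here is of the next order in the step size.

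**SDE approximations.** In [15, 16, 17], $1-\beta_2$ tends to zero with the step size, and the latter two papers study motion near a manifold of minimizers. Here the betas are not tied to the step size.

**Probabilistic tools.** Cumulant expansions for smooth functions of averages are classical [18]. To handle sampling without replacement we use a correlation inequality on the symmetric group [19, 20] and Fuk–Nagaev truncation [21]. The Gaussian calculation uses the standard Laplace representation of negative moments [22].

## 2 Framework

We use the sampling model of [4], and then introduce the normalization on which our expansion rests.

**Losses and gradients.** There are $N=(n+1)b$ twice continuously differentiable losses $\ell_r$, with average $\mathcal L$, and $n\ge1$. For a uniformly random permutation $\pi$, put
$$\mathcal L_k=\frac1b\sum_{r=kb+1}^{kb+b}\ell_{\pi(r)},\qquad d_k=\mathcal L_k-\mathcal L,\qquad 0\le k\le n .$$
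Everything is evaluated at a fixed $\theta$, and $g=\nabla\mathcal L(\theta)$. For random variables, $\|\cdot\|_Q$ is the $L^Q$ norm.

**Mini-batch noise.** Let $\Sigma$ be the empirical covariance matrix of the per-sample gradients, and $\mathcal B_{\rm simple}=\operatorname{tr}\Sigma/\|g\|^2$. The covariance of $\nabla d_k$ is $\frac n{N-1}\Sigma$. With Adam's constant $\epsilon>0$, define
$$s_i^2=\mathbb E(\partial_i\mathcal L_0)^2+\epsilon=g_i^2+\frac{n}{N-1}\Sigma_{ii}+\epsilon,\qquad a_i=\frac{g_i}{s_i},\qquad \epsilon_-=\min_i\frac\epsilon{s_i^2},\qquad \epsilon_+=\max_i\frac\epsilon{s_i^2}.$$

**Memory lengths.** For $u,v\in\{1,2\}$, put
$$\tau_u=\frac{\beta_u}{1-\beta_u},\qquad T_u=1+\tau_u=\frac1{1-\beta_u},\qquad T=T_1+T_2,\qquad q_{uv}=\frac1{1+\tau_u+\tau_v}.$$
We measure a function of the betas, together with its derivatives, by
$$|f|_*=|f|+T_1|\partial_{\tau_1}f|+T_2|\partial_{\tau_2}f|.$$
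Note that $T_u\partial_{\tau_u}=(1-\beta_u)\partial_{\beta_u}$ and $|f_1f_2|_*\le|f_1|_*|f_2|_*$.

### 2.1 Warm-up: One Inverse Square Root

Let $x_k=1+\sqrt\lambda\,\xi_k$, with $\xi_k$ independent copies of a centered variable of variance one. Let $V=(1-\beta_2)\sum_{k\ge0}\beta_2^kx_k^2$. A formal second-order expansion of $\mathbb EV^{-1/2}$ in the noise gives $1-\frac\lambda2(1-3q_{22})$. For $\beta_2$ near one and large $\lambda$, this is negative.

The trouble is that $V$ concentrates at $1+\lambda$, not at $1$. If $\xi_k$ has four moments, the variance of $V/(1+\lambda)$ is $O(1-\beta_2)$ uniformly in $\lambda$. An expansion around the mean therefore has a small parameter at every noise level.

### 2.2 Summary

We follow the three steps of [4]. After removing memory, we write the correction in terms of six exponential averages. We then expand these around their means. Finally, we differentiate the expansion in the betas.

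## 3 Mini-Batch Noise of Any Size in Adam

As in [4], Adam is the iteration
$$\theta_{t+1,j}=\theta_{t,j}-\eta\frac{\sum_{k=0}^t\mu_{t,k}\,\partial_j\mathcal L_k(\theta_k)}{\sqrt{\sum_{k=0}^t\nu_{t,k}\,|\partial_j\mathcal L_k(\theta_k)|^2+\epsilon}},\qquad \mu_{t,k}=\frac{(1-\beta_1)\beta_1^{t-k}}{1-\beta_1^{t+1}},\quad \nu_{t,k}=\frac{(1-\beta_2)\beta_2^{t-k}}{1-\beta_2^{t+1}}.$$

### 3.1 Step 1: Removing Memory

Let $M_{t,j}$ and $R_{t,j}$ be the numerator and denominator above, with every $\theta_k$ replaced by $\theta$. Suppose the first three derivatives of the losses are bounded and continuous. Then, for $O(\eta^{-1})$ steps, Adam stays within $O(\eta^2)$ of the memoryless iteration with increments $-\eta M_{t,j}/R_{t,j}-\eta^2\,\mathrm{Corr}_{t,j}$ [4, 8], where
$$\mathrm{Corr}_{t,j}=\sum_{k=0}^{t-1}\Big(\frac{\mu_{t,k}}{R_{t,j}}-\frac{\nu_{t,k}M_{t,j}\,\partial_j\mathcal L_k}{R_{t,j}^3}\Big)\sum_i\partial_{ij}\mathcal L_k\sum_{l=k}^{t-1}\frac{M_{l,i}}{R_{l,i}}.\tag{1}$$
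Our proofs use only the definition (1).

Fix coordinates $i,j$, possibly equal. To the batch with loss $\mathcal L_k$ attach the variables
$$X_i=\frac{\partial_i\mathcal L_k}{s_i},\qquad Y_i=X_i^2+\frac\epsilon{s_i^2},\qquad H=\partial_{ij}\mathcal L_k,\qquad G=X_jH.$$
For $r\ge1$, define six *slots*:

| slot $c$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| variable $Z_c$ | $H$ | $G$ | $X_i$ | $X_j$ | $Y_i$ | $Y_j$ |
| mean $\bar z_c$ | $\partial_ig_j$ | $\partial_is_j$ | $a_i$ | $a_j$ | $1$ | $1$ |
| type $u(c)$ | 1 | 2 | 1 | 1 | 2 | 2 |
| lag $r_c$ | $r$ | $r$ | $r$ | $0$ | $r$ | $0$ |

Let $\hat z_c$ be the average of $Z_c$ with weights $\mu_{n-r_c,\cdot}$ for type 1, or $\nu_{n-r_c,\cdot}$ for type 2. Put
$$\Phi_1(z)=z_1z_3\,z_5^{-1/2}z_6^{-1/2},\qquad \Phi_2(z)=-z_2z_3z_4\,z_5^{-1/2}z_6^{-3/2},\qquad \alpha_{u,r}=\beta_u^r\,\frac{1-\beta_u^{n-r+1}}{1-\beta_u^{n+1}}.$$
For $k\le l=n-r$ we have $\mu_{n,k}=\alpha_{1,r}\mu_{l,k}$ and $\nu_{n,k}=\alpha_{2,r}\nu_{l,k}$. Exchanging the sums over $k$ and $l$ in (1) gives the identity
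$$s_j\,\mathrm{Corr}_{n,j}=\sum_i\sum_{r=1}^n\sum_{u=1}^2\alpha_{u,r}\,\Phi_u(\hat z).\tag{2}$$

We also use the *stationary version* of (2). It has infinitely many i.i.d. past batches, and $r$ runs over all positive integers. All bias-correction factors equal one, so $\alpha_{u,r}=\beta_u^r$. In this version $\epsilon=0$ is allowed if every $s_i>0$.

### 3.2 Step 2: Calculating the Average Correction Terms

**Assumption 3.1.** Fix $j$, an integer $p\ge1$, and $\Lambda\ge1$, and let $P=8p+16$. There are $\omega\in[0,\Lambda]$ and $h_i\ge0$ such that, for all $i$,
$$\|\partial_id_0\|_P\le\omega s_i,\qquad |\partial_ig_j|\le h_i,\qquad \|\partial_{ij}d_0\|_P\le\omega h_i .$$
We write $h=\sum_ih_i$.

The last two inequalities fix the scale of the Hessian. The first restricts the tails of the noise but not its size. Indeed, suppose each centered per-sample gradient component has $L^P$ norm at most $\Lambda_0\Sigma_{ii}^{1/2}$. By Lemma B.2(a), the first inequality then holds with
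$$\omega^2=C_P\Lambda_0^2\max_i\frac{\Sigma_{ii}/b}{g_i^2+\Sigma_{ii}/b+\epsilon},$$
which is bounded for all $b$ and $g$.

Fix $\beta_*\in(0,1)$. The constants $c_0>0$ and $C$ below depend only on $(p,\Lambda,\beta_*)$. We assume
$$\beta_1,\beta_2\in[\beta_*,1),\qquad \omega^2(1-\beta_2)\le c_0,\qquad n\ge24\,T\log(e/\epsilon_-).\tag{3}$$
The middle condition holds if the noise is small or if $\beta_2$ is close to one. Either suffices.

**Theorem 3.2 (Average correction at every noise level, simplified version).** Under Assumption 3.1 and (3), if $\beta_1\le\beta_2$, then
$$s_j\,\mathbb E\,\mathrm{Corr}_{n,j}=\mathrm{SM}_j+\mathrm{NV}_j+\sum_{m=1}^{p-1}\Gamma^{(m)}_j+\mathcal R,$$
where the smoothed memory term and the noise-variance term are
$$\mathrm{SM}_j=(\tau_1-\tau_2a_j^2)\sum_ia_i\,\partial_jg_i,\qquad \mathrm{NV}_j=-\frac{n\,\tau_2}{2(N-1)}\,\frac{a_j}{s_j}\sum_ia_i\,\partial_i\Sigma_{jj}.$$
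The terms $\Gamma_j^{(m)}$ are given explicitly in Appendix A, and
$$|\Gamma_j^{(m)}|_*\le Ch\,\omega^{m+1}(1-\beta_2)^{m-1},\qquad |\mathcal R|_*\le Ch\Big(\omega^{p+1}(1-\beta_2)^{p-1}+\frac{T\omega^2}n+Te^{-n/(8T)}\Big).$$

The full version, Theorem A.1, does not require $\beta_1\le\beta_2$. Taking $p=2$ and small $\omega$ gives the main theorem of [4].

**Corollary 3.3 (Small noise).** Under Assumption 3.1 with $p=2$ and (3), suppose $\omega\le1/2$ and $\epsilon_+\le1/4$. Then
$$|g_j|\,\mathbb E\,\mathrm{Corr}_{n,j}=\mathrm{FB}_j+\sum_{k=1}^5\mathrm{MBN}_{k,j}+O\Big(hT\big(\omega^3+\epsilon_++\omega^2/n+e^{-n/(8T)}\big)\Big),$$
where $\mathrm{FB}_j$ and $\mathrm{MBN}_{k,j}$ are the terms of [4], recalled in Appendix C.

| Term | Role | At small noise |
|---|---|---|
| $\mathrm{SM}_j$ | Full-batch correction, with the batch variance added to $\epsilon$ | $\mathrm{FB}$ and the parts of $\mathrm{MBN}_1,\mathrm{MBN}_2$ that grow with the memory |
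| $\mathrm{NV}_j$ | Lag of the second moment behind a changing variance; of order $\tau_2$ | The growing part of $\mathrm{MBN}_3$ |
| $\Gamma^{(1)}_j$ | Fluctuations of the averages; bounded as $\beta_2\to1$ | All remaining quadratic terms |

### 3.3 Step 3: Interpretation

Suppose, following [4], that $\partial_i\Sigma_{jj}$ can be set to zero and that all coordinates have the same noise level, $a_i^2=1/(1+\lambda)$. Theorem 3.2 with $p=1$ gives
$$|g_j|\,\mathbb E\,\mathrm{Corr}_{n,j}=\Big(\frac{\tau_1}{1+\lambda}-\frac{\tau_2}{(1+\lambda)^2}\Big)\partial_j\|g\|_1+|a_j|\,\mathcal R.\tag{4}$$
This requires neither symmetric noise nor independent coordinates. The tangent of the coefficient at $\lambda=0$ is $\tau_1(1-\lambda)-\tau_2(1-2\lambda)$. The thresholds $1$ and $1/2$ are therefore the zeros of the tangent lines of two positive functions. Further powers of $\lambda$ would not give a uniform approximation, since both Taylor series diverge for $\lambda\ge1$.

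At very high noise, the slope $(1+\lambda)^{-2}$ is so small that $\Gamma^{(1)}$ matters. We resolve this regime in the following model.

**The homogeneous model.** Take the stationary version with $\epsilon=0$, all $g_i\neq0$, and
$$\partial_i\mathcal L_k=g_i(1+\sqrt\lambda\,\xi_{k,i}),\qquad \nabla^2\mathcal L_k=\nabla^2\mathcal L,\qquad \partial_jg_j=0 .$$
The $\xi_{k,i}$ are i.i.d. and symmetric, with variance one, kurtosis $\kappa=\mathbb E\xi^4$, and $\|\xi\|_{40}\le\Lambda$. The three terms that [4] sets aside, $\mathrm{MBN}_3,\mathrm{MBN}_4,\mathrm{MBN}_5$, vanish here, and all noise-to-signal ratios equal $\lambda$. So the only approximation left in $C_{\rm total}$ is the truncation in the noise.

By (2), there is a coefficient, depending on the law of $\xi$, such that
$$|g_j|\,\mathbb E\,\mathrm{Corr}_j=C_{\rm exact}(\beta_1,\beta_2,\lambda)\,\partial_j\|g\|_1 .$$
A larger coefficient means a stronger penalty on the sharpness proxy. Appendix C shows that $C_{\rm exact}=C_{\rm total}+O(\lambda^{3/2})$ as $\lambda\to0$.

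The model is a limit of finite data sets. Let $\ell_r(\theta')=\mathcal L(\theta')+\sqrt{\mathcal B}\sum_ig_i\zeta_{r,i}\theta'_i$, where $\zeta_r$ runs equally often through all sign vectors. As $n\to\infty$, any fixed number of final batches become independent in total variation, and older batches have exponentially small weight. For $\beta_2$ near one we can then let $\epsilon\to0$, by Lemma B.3 and dominated convergence. The limit is the model with $\lambda=\mathcal B/b$ and $\kappa=3-2/b$.

**Varying $\beta_2$ with $\beta_1$ fixed.** By [4], $C_{\rm total}(0.9,\beta_2,\lambda)$ increases in $\beta_2\in[0.9,1)$ once $\lambda\ge0.5082$. The exact coefficient behaves differently.

**Proposition 3.4 (Monotonicity in $\beta_2$).** Consider the homogeneous model with $\beta_1,\beta_2\in[0.9,1)$.

(a) Let $\kappa<19/3$ and
$$\lambda_*=\frac8{19-3\kappa}\cdot\frac{1-\beta_1}{\beta_1(1-\beta_2)^2}.$$
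For each $\gamma\in(0,1)$ there is $K_0=K_0(\gamma,\kappa,\Lambda)$ with the following property. If $\tau_2\ge K_0\tau_1$, then $\partial_{\beta_2}C_{\rm exact}$ is negative for $\lambda\le(1-\gamma)\lambda_*$ and positive for $\lambda\ge(1+\gamma)\lambda_*$.

(b) Let $\kappa>19/3$. There is $K_0=K_0(\kappa,\Lambda)$ such that $\partial_{\beta_2}C_{\rm exact}<0$ for all $\lambda\ge0$ whenever $\tau_2\ge K_0\tau_1$.

(c) For Gaussian noise, $\partial_{\beta_2}C_{\rm exact}<0$ whenever $\lambda\tau_1(1-\beta_2)^2\le0.09$.

Take Gaussian noise and $\beta_1=0.9$. By (c), the coefficient decreases on all of $[0.9,1)$ for $\lambda\le1$. It decreases on $[0.99,1)$ for $\lambda\le100$, and on $[0.999,1)$ for $\lambda\le10^4$. At the default betas, the asymptotic threshold is $\lambda_*\approx9\times10^4$.

**Varying $\beta_1$ with $\beta_2$ fixed.** By [4], $C_{\rm total}(\beta_1,0.999,\lambda)$ decreases in $\beta_1\in[0.9,1)$ once $\lambda\ge1.002$.

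**Proposition 3.5 (Monotonicity in $\beta_1$).** In the homogeneous model there is $\beta_0=\beta_0(\Lambda)<1$ such that $C_{\rm exact}$ is strictly increasing in $\beta_1\in[0.9,1)$ for all $\beta_2\ge\beta_0$ and all $\lambda\ge0$. For Gaussian noise one can take $\beta_0=0.9$.

**Takeaway.** Homogeneous noise weakens the anti-regularization due to $\beta_2$, but does not reverse it at $b\approx2\mathcal B_{\rm simple}$. For $\beta_2$ near one, a reversal of the leading term at that scale needs something that (4) excludes: a varying noise variance or unequal noise levels across coordinates.

Very high noise does produce a preferred long memory. Fix $\beta_1$ and a noise law with $\kappa<19/3$, and let $\lambda\to\infty$. By Proposition 3.4(a), the maximizers of $C_{\rm exact}$ over $\tau_2\ge K_0\tau_1$ satisfy
$$1-\beta_2\sim\Big(\frac{8}{(19-3\kappa)\,\tau_1}\cdot\frac b{\mathcal B_{\rm simple}}\Big)^{1/2}.$$

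## Appendix A. Main Theorems

The stationary weight that slot $c$ gives to the batch of age $k$ is
$$w_{c,k}=(1-\beta_{u(c)})\,\beta_{u(c)}^{k-r_c}\,\mathbf 1\{k\ge r_c\}.$$
A *diagram* is a list of slots $c_1,\dots,c_K$, together with a partition of $\{1,\dots,K\}$ into blocks $B$ of size at least two. Its *order* is $m=\sum_B(|B|-1)$. Only the empty diagram has order zero, and otherwise $m+1\le K\le2m$. Put $W_r(B)=\sum_{k\ge0}\prod_{e\in B}w_{c_e,k}$ and
$$\Gamma_{ij}^{(m)}=\sum_{u=1}^2\ \sum_{\text{diagrams of order }m}\frac{\partial_{c_1}\cdots\partial_{c_K}\Phi_u(\bar z)}{K!}\ \prod_B\operatorname{cum}(Z_{c_e}:e\in B)\ \sum_{r\ge1}\beta_u^r\prod_BW_r(B).\tag{5}$$
Here $\operatorname{cum}$ is the joint cumulant for a single batch. The sums over $k$ and $r$ are geometric, so (5) is a rational function of the betas. Write $\Gamma_j^{(m)}=\sum_i\Gamma_{ij}^{(m)}$.

**Theorem A.1 (Average correction at every noise level).** For each $(p,\Lambda,\beta_*)$ there are $c_0,C>0$ such that, under Assumption 3.1 and (3),
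$$\Big|s_j\,\mathbb E\,\mathrm{Corr}_{n,j}-\sum_{m=0}^{p-1}\Gamma_j^{(m)}\Big|_*\le ChT\Big(\frac{\omega^{p+1}}{T_2^{\,p}}+\frac{\omega^2}n+e^{-n/(8T)}\Big),$$
and $|\Gamma_j^{(m)}|_*\le ChT\omega^{m+1}T_2^{-m}$ for $1\le m<p$. The same holds for the stationary version, without the condition on $n$ and without the last two error terms.

**Theorem A.2 (The first two coefficients).** Write $\bar H=\mathbb EH$, $\bar G=\mathbb EG$, and $[\cdot,\cdot]$ for the single-batch covariance. Then
$$\Gamma^{(0)}_{ij}=a_i(\tau_1\bar H-\tau_2a_j\bar G),\qquad \Gamma_{ij}^{(1)}=\tau_1U_1-\tau_2U_2,$$
where
$$\begin{aligned}U_1={}&q_{11}[H,X_i]-\tfrac12q_{12}\big[a_iH+\bar HX_i,\ Y_i+\tau_2q_{12}Y_j\big]\\&+\tfrac18q_{22}\bar Ha_i\big(3[Y_i,Y_i]+3[Y_j,Y_j]+2\tau_2q_{12}[Y_i,Y_j]\big),\\[1ex]
U_2={}&q_{12}a_j[G,X_i]+\tau_1q_{12}^2a_i[G,X_j]+\tau_1q_{11}q_{12}\bar G[X_i,X_j]\\&-\tfrac12a_j\big[q_{22}a_iG+q_{12}\bar GX_i,\ Y_i+3\tau_2q_{22}Y_j\big]-\tfrac12q_{12}\bar Ga_i\big[X_j,\ \tau_1q_{12}Y_i+3Y_j\big]\\&+\tfrac18q_{22}\bar Ga_ia_j\big(3[Y_i,Y_i]+15[Y_j,Y_j]+6\tau_2q_{22}[Y_i,Y_j]\big).\end{aligned}$$

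Since $s_j\bar G=g_j\partial_ig_j+\frac n{2(N-1)}\partial_i\Sigma_{jj}$, we have $\Gamma_j^{(0)}=\mathrm{SM}_j+\mathrm{NV}_j$. If $\beta_1\le\beta_2$, then $T\le2T_2$, and Theorem 3.2 follows.

## Appendix B. Proof of Theorem A.1

We first prove moment bounds for sampling without replacement, including negative moments of the denominators. We then bound the weights of diagrams and apply Taylor's formula.

### B.1 Sampling Without Replacement

The first lemma is known ([19] and [20, Section 4.2.2]). We include its short semigroup proof.

**Lemma B.1.** Let $I_1,\dots,I_m$ be disjoint sets of positions, and let $F_k\ge0$ depend only on $\pi|_{I_k}$. Then $\mathbb E\prod_kF_k\le\prod_k\|F_k\|_2$.

*Proof.* By continuity, assume $F_k>0$. Let $Lf(\pi)=\sum_\gamma(f(\pi\gamma)-f(\pi))$, summed over all transpositions $\gamma$. These form a conjugacy class, so $L$ commutes with right translations and preserves the functions of $\pi|_{I_k}$.

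Put $f_k=e^{tL}F_k^2$ and $\Pi=\prod_kf_k^{1/2}$. A transposition changes at most two of the $f_k$, and $\sqrt{xy}-1\le\frac{x-1}2+\frac{y-1}2$. Hence
$$L\Pi\le\tfrac12\Pi\sum_kLf_k/f_k=\partial_t\Pi.$$
Since $\mathbb EL\Pi=0$, the mean $\mathbb E\Pi$ is nondecreasing in $t$. Compare $t=0$ with $t\to\infty$. ∎

The inequality is immediate for independent batches. So Lemmas B.2(a) and B.3 also hold in the stationary version.

**Lemma B.2.** (a) If $Q\ge2$ and the centered variables $\xi_k$ depend on disjoint sets of positions, then $\|\sum_k\xi_k\|_Q\le C_Q\big(\sum_k\|\xi_k\|_Q^2\big)^{1/2}$.

(b) If $f_1,\dots,f_m$ are functions of distinct batches and $\sum_e1/Q_e\le1/2$, then
$$\Big|\mathbb E\prod_ef_e-\prod_e\mathbb Ef_e\Big|\le\frac{C_m}n\prod_e\|f_e\|_{Q_e}.$$

*Proof.* (a) Normalize so that $\sum_k\|\xi_k\|_Q^2=1$. Since $(e^z-1-z)/z^2$ is increasing, for $t,y>0$ we have
$$\mathbb Ee^{t\min(\xi_k,y)}\le\exp\big(y^{-2}(e^{ty}-1)\,\mathbb E\xi_k^2\big).$$
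Given $x>0$, take $y=x/(2Q)$ and $e^{ty}=1+xy$. Markov's inequality and Lemma B.1, with $F_k=e^{t\min(\xi_k,y)/2}$, give
$$\mathbb P\Big(\sum_k\xi_k>x\Big)\le\sum_k\mathbb P\Big(\xi_k>\frac x{2Q}\Big)+e^Q\Big(1+\frac{x^2}{2Q}\Big)^{-Q}.$$
Do the same for $-\xi_k$, integrate against $Qx^{Q-1}dx$, and use $\sum_k\|\xi_k\|_Q^Q\le1$.

(b) Let $F=f_2\cdots f_m$. Form $J=\lfloor(n+1)/m\rfloor\ge n/(2m)$ disjoint groups of $m$ batches, each carrying a copy of $(f_1,F)$. By exchangeability, any copy of $f_1$ and any copy of $F$ have covariance $\operatorname{Cov}(f_1,F)$. This number is therefore also the covariance of the two averages over the groups. By (a) and Cauchy–Schwarz, its absolute value is at most $C\|f_1\|_2\|F\|_2/J$. Apply Hölder's inequality and induct on $m$. ∎

**Lemma B.3.** Let $Y\ge\epsilon_-$ be a function of one batch, with mean one and variance $v\le v_0$. Let $V$ be its average with weights $\nu_{l,\cdot}$, where $\beta_2\ge\beta_*$. For each $Q>0$ there are $c_1,C>0$, depending on $(Q,v_0,\beta_*)$, such that
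$$\mathbb EV^{-Q}\le C\qquad\text{whenever }v\le c_1T_2\text{ and }l\ge T_2\log(1/\epsilon_-).$$
In the stationary version $l=\infty$, and $\epsilon_-=0$ is allowed.

*Proof.* By Cantelli's inequality, $\rho=\mathbb P(Y\le\frac12)\le4v/(1+4v)$. So $1-\rho\ge2\vartheta$, where $\vartheta=1/(2+8v_0)$. Let $S_m$ count the batches with $Y>\frac12$ among the last $m$ up to time $l$. Lemma B.1 gives
$$\mathbb P(S_m\le\vartheta m)\le\inf_{0<z\le1}\big(z^{-\vartheta}(\rho+(1-\rho)z)\big)^{m/2}=e^{-Im}.$$
Here $2I$ is the relative entropy of Bernoulli$(\vartheta)$ with respect to Bernoulli$(1-\rho)$. Thus $I\ge\vartheta^2$ by Pinsker's inequality, and $I\to\infty$ as $v\to0$.

Put $A=1/\beta_*$, so that $\beta_2\ge e^{-A/T_2}$. The condition $v\le c_1T_2$ forces $v\le\sqrt{c_1}$ or $T_2\ge1/\sqrt{c_1}$. In either case $IT_2\ge AQ+1$ if $c_1$ is small.

Let $x\ge1$ be an integer and $m=\lceil xT_2\rceil$. If $m\le l+1$, each of the last $m$ weights is at least $e^{-Ax}/T_2$. Therefore
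$$\mathbb P\big(V<\tfrac\vartheta2e^{-Ax}\big)\le e^{-(AQ+1)x}.$$
If $m>l+1$, then $e^{-Ax}\le\epsilon_-\le V$ and this probability is zero. Summing over $x$ proves the claim. ∎

### B.2 Weights of Diagrams

We have $|1-\beta_u|_*=2/T_u$ and $|\beta_u^k|_*=\beta_u^k(1+k/\tau_u)\le Ce^{-k/(2T_u)}$. Hence
$$|w_{c,k}|_*\le C\,T_{u(c)}^{-1}\,e^{-(k-r_c)/(2T_{u(c)})}\,\mathbf 1\{k\ge r_c\}.\tag{6}$$

**Lemma B.4.** Suppose a diagram of order $m$ has $\partial_{c_1}\cdots\partial_{c_K}\Phi_u\not\equiv0$. Then
$$\sum_{r\ge1}|\beta_u^r|_*\prod_B|W_r(B)|_*\le\begin{cases}C_m\,T_u\,T_2^{-m}&\text{if no block has two slots of type 1,}\\ C_m\,T_2\,T_2^{-m}&\text{otherwise.}\end{cases}$$

*Proof.* Each of the slots 1–4 occurs at most once, because $\Phi_u$ has degree at most one in each of them. The available slots of type 1 are $\{1,3\}$ for $u=1$ and $\{3,4\}$ for $u=2$.

Suppose a block has at most one slot of type 1. Sum the weights of one slot, choosing the slot of type 1 if there is one. Bound each other weight by $C/T_2$. This gives $|W_r(B)|_*\le CT_2^{1-|B|}$, and the first case follows.

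At most one block has two slots of type 1. Summing over slot 3 in that block gives $|W_r(B)|_*\le CT_1^{-1}T_2^{2-|B|}$. There is also a factor $e^{-r/(2T_1)}$. For $u=1$ it comes from $|\beta_1^r|_*$. For $u=2$ it comes from (6) for slot 4, since slot 3 forces $k\ge r$. Summing this factor over $r$ cancels $T_1^{-1}$. ∎

### B.3 Expanding and Averaging

We bound each summand $i$ of (2). It is linear in $H$ and vanishes if $h_i=0$, so we may assume $h_i=1$. Let $Q=P/2=4p+8$. Assumption 3.1 and Hölder's inequality give
$$|\bar z_c|\le C,\qquad \|Z_c-\bar z_c\|_Q\le C\omega.\tag{7}$$

The actual weights of $\hat z_c$ are $\hat w_{c,k}=w_{c,k}\mathbf 1\{k\le n\}/(1-\beta_{u(c)}^{n-r_c+1})$. They sum to one, so $\hat z_c-\bar z_c$ and its derivatives in the betas are linear combinations of centered variables.

The inequality $m\beta^{m-1}(1-\beta)\le1-\beta^m$ gives $|(1-\beta_u^m)^{\pm1}|_*\le2(1-\beta_u^m)^{\pm1}$. Also, a truncated geometric law with ratio $\beta_u$ has mean at most $\tau_u$. Therefore, for all $r\le n$,
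$$\sum_k|\hat w_{c,k}|_*\le C,\qquad \big\||\hat z_c|_*\big\|_Q\le C,\qquad|\alpha_{u,r}|_*\le Ce^{-r/(2T_u)}.\tag{8}$$

**Long lags.** For $r>n/2$, use $\hat z_5,\hat z_6\ge\epsilon_-$. By (8), $\mathbb E|\Phi_u(\hat z)|_*\le C\epsilon_-^{-3}$. By (3), these lags contribute at most
$$CT\epsilon_-^{-3}e^{-n/(4T)}\le CTe^{-n/(8T)}.$$

**The Taylor remainder.** Let $r\le n/2$. Then $\beta_u^{n-r+1}\le e^{-12}$, so the weights $\hat w$ also satisfy (6), and
$$\sum_k|\hat w_{c,k}-w_{c,k}|_*\le Ce^{-n/(4T)},\qquad|\alpha_{u,r}-\beta_u^r|_*\le Ce^{-r/(2T_u)}e^{-n/(4T)}.\tag{9}$$
Put $\Delta=|\hat z_5-1|_*+|\hat z_6-1|_*$ and $J(z)=\max(1,z_5^{-1},z_6^{-1})^{2p+2}$. If $c_0$ is small, Lemmas B.2(a) and B.3 give
$$\|\Delta\|_Q\le C\omega T_2^{-1/2},\qquad\|J(\hat z)\|_4\le C.$$

Write $\Phi_u=\Pi_u(z_1,\dots,z_4)\,\psi_u(z_5,z_6)$, where $\Pi_u$ is the monomial factor. Let $\psi_u^\circ$ be the Taylor polynomial of $\psi_u$ of degree $2p-1$ at $(1,1)$, and let $\rho_u=\psi_u-\psi_u^\circ$. Lagrange's formula gives
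$$|\nabla^e\rho_u(z)|\le C\big(|z_5-1|+|z_6-1|\big)^{2p-e}J(z),\qquad e=0,1,2.\tag{10}$$
Thus $|\rho_u(\hat z)|_*\le C\Delta^{2p}J(\hat z)$. Hölder's inequality with exponents $(4,2,4)$ yields
$$\mathbb E|\Pi_u\rho_u|_*\le C\omega^{2p}T_2^{-p}.\tag{11}$$
After multiplying by $\alpha_{u,r}$ and summing over $r$, this is at most $CT\omega^{p+1}T_2^{-p}$.

**The polynomial part.** Expand $\Pi_u\psi_u^\circ$ around $\bar z$ into monomials $\prod_{e=1}^K(\hat z_{c_e}-\bar z_{c_e})$, with $K\le2p+2$. Those with $K=1$ have mean zero.

For $K\ge2$, expand each average and group the factors by batch. Apply Lemma B.2(b), giving a group of $k$ factors the exponent $Q/k$. This is allowed because $K/Q\le1/2$. By (7) and (8), making the batches independent changes the mean by at most $C\omega^2/n$ in $|\cdot|_*$. After summing over $r$, the cost is $CT\omega^2/n$.

Next replace $(\hat w,\alpha_{u,r})$ by $(w,\beta_u^r)$ and extend the sum to all $r\ge1$. By (9), this costs $CTe^{-n/(4T)}$. For independent batches, the moment–cumulant formula gives the mean of the monomial as
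$$\sum_{\text{partitions without singletons}}\ \prod_B\operatorname{cum}(Z_{c_e}:e\in B)\,W_r(B).$$
By (7), each product of cumulants is $O(\omega^K)$.

Each derivative of $\Pi_u\psi_u^\circ$ at $\bar z$ either vanishes or equals that of $\Phi_u$. The two agree when $K\le2p-1$, which includes every diagram of order $m<p$. These diagrams therefore sum to $\sum_{m<p}\Gamma_{ij}^{(m)}$.

By Lemma B.4, a diagram of order $m\ge1$ contributes at most $CT\omega^{m+1}T_2^{-m}$. This bounds $\Gamma_{ij}^{(m)}$. It also bounds the finitely many diagrams with $m\ge p$ by $CT\omega^{p+1}T_2^{-p}$. Summing over $i$ proves the theorem for a finite epoch.

**The stationary version.** Here (11) holds at every lag, and no replacement of batches or weights is needed. The averages are almost surely convergent power series in the betas. The bounds above show that $|\Phi_u(\hat z)|_*$ is bounded in $L^{3/2}$, which justifies differentiation under the expectation. ∎

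## Appendix C. Proof of Theorem A.2 and Corollary 3.3

*Proof of Theorem A.2.* The empty diagram gives $\tau_1\Phi_1(\bar z)+\tau_2\Phi_2(\bar z)$. A diagram of order one is a single pair. Let its slots have types $v$ and $v'$. If their lags are equal, then $W_r=q_{vv'}$. If only the slot of type $v$ has lag zero, then $W_r=\beta_v^rq_{vv'}$. Accordingly,
$$\sum_{r\ge1}\beta_u^rW_r=\tau_uq_{vv'}\qquad\text{or}\qquad\sum_{r\ge1}\beta_u^rW_r=\tau_u\tau_vq_{uv}q_{vv'}.$$
Multiply by $\frac12\partial_c\partial_{c'}\Phi_u(\bar z)[Z_c,Z_{c'}]$ and sum over ordered pairs $(c,c')$. The result is $\tau_1U_1$ for $u=1$ and $-\tau_2U_2$ for $u=2$. ∎

*Proof of Corollary 3.3.* Scale so that $h_i=1$, and let $\varsigma_i=\operatorname{sign}g_i$. We have the exact identities
$$a_i^2=1-[X_i,X_i]-\epsilon/s_i^2\ge\tfrac12,\qquad\bar G=a_j\bar H+[H,X_j].$$
Up to $O(\omega^3+\epsilon_+)$, we may replace $a_i$ by $\varsigma_i(1-\frac12[X_i,X_i])$. Inside covariances we may likewise replace $Y_i$ by $2\varsigma_iX_i$, and $G$ by $\varsigma_jH+\bar HX_j$. The same applies with $j$ in place of $i$. Up to $O(T(\omega^3+\epsilon_+))$, Theorem A.2 then gives
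$$\begin{aligned}|a_j|\big(\Gamma_{ij}^{(0)}+\Gamma_{ij}^{(1)}\big)={}&\varsigma_i\bar H\big(\tau_1-\tau_2+C_1[X_j,X_j]+C_2[X_i,X_i]\big)\\&+2C_3\varsigma_i\varsigma_j[H,X_j]+2C_4[H,X_i]+C_5\varsigma_j\bar H[X_i,X_j],\end{aligned}\tag{12}$$
where
$$\begin{aligned}C_1&=\tfrac12\tau_1(3q_{22}-1)+\tau_2\big(\tfrac32-\tfrac{15}2q_{22}+3q_{12}-\tau_1q_{12}^2+3\tau_2q_{22}^2\big),\\
C_2&=(\tau_1-\tau_2)\big(\tfrac32q_{22}-q_{12}-\tfrac12\big),\\
2C_3&=\tau_2\big(3\tau_2q_{22}^2-2\tau_1q_{12}^2-1\big),\\
2C_4&=\tau_1(q_{11}-q_{12})-\tau_2(q_{12}-q_{22}),\\
C_5&=\tau_1\tau_2q_{12}(q_{22}-q_{11})+\tau_2(3\tau_2q_{22}-1)(q_{12}-q_{22}).\end{aligned}$$
These are the five constants of [4] in our notation. With relative error $O(\omega^2+\epsilon_++1/n)$,
$$[X_i,X_j]\approx\frac{\Sigma_{ij}}{b|g_ig_j|},\qquad[H,X_j]\approx\frac{\partial_i\Sigma_{jj}}{2b|g_j|},\qquad[H,X_i]\approx\frac{\partial_j\Sigma_{ii}}{2b|g_i|}.$$
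Substitute these in (12) and sum over $i$. The term $(\tau_1-\tau_2)\partial_j\|g\|_1$ is $\mathrm{FB}_j$, and the term containing $C_k$ is $\mathrm{MBN}_{k,j}$. Theorem A.1 with $p=2$ completes the proof. ∎

In the homogeneous model, the second line of (12) vanishes, and we can take $\omega=\Lambda\sqrt\lambda$ for small $\lambda$. Thus, for fixed betas, $C_{\rm exact}$ differs from $C_{\rm total}=\tau_1-\tau_2+(C_1+C_2)\lambda$ by $O(\lambda^{3/2})$.

## Appendix D. Monotonicity Regions

Put $a=(1+\lambda)^{-1/2}$ and $\sigma=(1-a^2)^{1/2}$. By linearity and changes of sign, it suffices to take $i\ne j$ and $H=1$, with $X_i,X_j$ independent copies of $X=a+\sigma\xi$. The mean of the $i$th summand of (2) is then $C_{\rm exact}/a$.

### D.1 General Symmetric Noise

Let $v=\operatorname{Var}X^2=4a^2\sigma^2+(\kappa-1)\sigma^4$. Constants in this subsection depend only on $\Lambda$.

**Proposition D.1.** For $\beta_1\ge0.9$, $\beta_2\ge\beta_0(\Lambda)$ and all $\lambda\ge0$,
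$$\begin{aligned}(1+\lambda)C_{\rm exact}={}&\tau_1\big(1+\tfrac34vq_{22}-\sigma^2(q_{12}+\tau_2q_{12}^2)\big)\\&-a^2\tau_2\big(1+\tfrac94vq_{22}-\sigma^2(4q_{12}+3\tau_2q_{22}^2)\big)+\mathcal E,\end{aligned}$$
where $|\mathcal E|_*\le C(T_1+a^2T_2)/T_2^2$.

*Proof.* Since $[X,X^2]=2a\sigma^2$, Theorem A.2 identifies the explicit terms with $(\Gamma_{ij}^{(0)}+\Gamma_{ij}^{(1)})/a$. Follow Section B.3 with $p=3$ and $\omega=\Lambda$. We must show that all other terms are at most $Ca(T_1+a^2T_2)/T_2^2$ in $|\cdot|_*$.

First consider the Taylor remainder. Let $\xi_\mu$ and $\xi_\nu$ be the averages of $\xi_{\cdot,i}$ of types 1 and 2 at lag $r$. Then $\hat z_3=a+\sigma\xi_\mu$. Also $\hat z_5=V_1$, where $V_t=V_0+2ta\sigma\xi_\nu$ and $V_0$ is even in $\xi_{\cdot,i}$. Symmetrize under $\xi_{\cdot,i}\mapsto-\xi_{\cdot,i}$, which leaves the other slots unchanged. This replaces $\hat z_3\rho_u(\hat z_5,\hat z_6)$, inside the expectation, by
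$$a\Big(\rho_u(V_1,\hat z_6)+\sigma^2\xi_\mu\xi_\nu\int_{-1}^1\partial_5\rho_u(V_t,\hat z_6)\,dt\Big).$$
Each $V_t$ is a convex combination of $V_1$ and $V_{-1}$, which have the same law. Moreover, $\||\xi_\nu|_*\|_Q\le CT_2^{-1/2}$. So (10) and the proof of (11) give the bound $CaT_2^{-3}$ per lag. The total is at most $CaTT_2^{-3}\le2CaT_1T_2^{-2}$.

Now consider a diagram of order at least two. It vanishes if a block contains slot 1 or mixes the two coordinates. So the first case of Lemma B.4 applies.

A cumulant of one $X$ and several copies of $X^2$ is a polynomial in $(a,\sigma)$ with bounded coefficients. By symmetry it is odd in $a$, so it is $O(a)$, as is $\mathbb EX$. Hence slot 3 supplies a factor $a$, whether or not it occurs in the diagram. There are three cases.

- If $u=1$, the bound is $CaT_1T_2^{-2}$.
- If $u=2$ and slots 2 and 4 do not share a block, each supplies another factor $a$. The bound is $Ca^3T_2^{-1}$.
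- If $u=2$ and they share a block $B$, sum the weights of slot 4 over $k\ge r$. This gives $|W_r(B)|_*\le Ce^{-r/(2T_1)}T_2^{1-|B|}$, so the bound is $CaT_1T_2^{-2}$. ∎

*Proof of Propositions 3.4(a), 3.4(b) and the general part of 3.5.* Differentiating Proposition D.1 in $\tau_1$ gives
$$(1+\lambda)\,\partial_{\tau_1}C_{\rm exact}=1+O(T_2^{-1}),$$
uniformly in $\beta_1$ and $\lambda$. This is positive for $\beta_2$ near one.

Next differentiate in $\tau_2$, using $\partial_{\tau_2}(q_{12}+\tau_2q_{12}^2)=-2\tau_2q_{12}^3$:
$$(1+\lambda)\,\partial_{\tau_2}C_{\rm exact}=\tau_1\big(2\sigma^2\tau_2q_{12}^3-\tfrac32vq_{22}^2+O(T_2^{-3})\big)-a^2\big(1+O(T_2^{-1})\big).$$
If $\tau_1\le\tau_2$, replacing $\sigma^2$ by $1$ and $v$ by $\kappa-1$ costs $O(a^2/T_2)$. Therefore
$$(1+\lambda)\,\partial_{\tau_2}C_{\rm exact}=\frac{\tau_1}{T_2^2}\Big(\frac{19-3\kappa}8+O\Big(\frac{\tau_1}{\tau_2}\Big)\Big)-\frac{1+O(T_2^{-1})}{1+\lambda}.$$
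If $\kappa>19/3$, this is negative for large $\tau_2/\tau_1$, which proves (b). If $\kappa<19/3$, the first term is $(1+o(1))/\lambda_*$ and $\lambda_*\to\infty$ as $\tau_2/\tau_1\to\infty$. This proves (a). ∎

### D.2 Gaussian Noise

**An exact formula.** Let $\delta=1-\beta_2\le0.1$. Index batches by age, with weights $\mu_k=(1-\beta_1)\beta_1^k$ and $\nu_k=\delta\beta_2^k$. Let $x_k$ be independent copies of $X$, and put $M=\sum_k\mu_kx_k$ and $V=\sum_k\nu_kx_k^2$. Independence of the coordinates in (2) gives
$$C_{\rm exact}/a=\mathbb E\big[MV^{-1/2}\big]\;\mathbb E\Big[\tau_1V^{-1/2}-MV^{-3/2}\sum_kk\nu_kx_k\Big].$$
Put $\varphi(t)=\mathbb Ee^{-tV/2}$ and $\langle F\rangle=(2\pi)^{-1/2}\int_0^\infty t^{-1/2}\varphi(t)F(t)\,dt$. We use
$$V^{-e-1/2}=(2\pi)^{-1/2}\int_0^\infty t^{e-1/2}\exp(-tV/2)\,dt,\qquad e=0,1.$$
Under the law tilted by $\exp(-tV/2)$, the $x_k$ are independent Gaussians with mean $ay_k$ and variance $\sigma^2y_k$, where $y_k=1/(1+t\sigma^2\nu_k)$. Since $1-t\sigma^2\nu_ky_k=y_k$, we obtain
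$$(1+\lambda)C_{\rm exact}=\langle A\rangle\langle B\rangle-a^2\langle A\rangle\langle tAD\rangle,\tag{13}$$
where
$$A=\sum_k\mu_ky_k\le1,\qquad B=\sum_kk\mu_ky_k\le\tau_1,\qquad D=\sum_kk\nu_ky_k\le\tau_2.$$

**Moment ratios.** The tilted second moment of $x_k$ is $f(t\nu_k)$, where
$$f(x)=\frac{\sigma^2}{1+\sigma^2x}+\frac{a^2}{(1+\sigma^2x)^2}=\frac{1+\sigma^4x}{(1+\sigma^2x)^2}\ge\frac1{1+x},\qquad-1\le f'\le0 .$$
Since $\sum_k\nu_k^2=q_{22}\le1/19$, Jensen's inequality gives
$$-\partial_t\log\varphi=\tfrac12\sum_k\nu_kf(t\nu_k)\ge\frac1{2(1+t/19)}.$$
In particular $\varphi\le(1+t/19)^{-19/2}$, which justifies the integrations and differentiations below.

As $A$ is nonincreasing in $t$, both $\Psi=\varphi$ and $\Psi=\varphi A$ satisfy $\Psi\le-2(1+t/19)\partial_t\Psi$. Multiply by $t^{m-1/2}$ and integrate by parts. For $m=1,2,3$ this gives
$$\langle t^m\rangle\le r_m\langle t^{m-1}\rangle,\qquad\langle t^mA\rangle\le r_m\langle t^{m-1}A\rangle,\qquad r_m=\frac{19(2m-1)}{18-2m}.\tag{14}$$
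Thus $r_1<1.19$, $r_2<4.08$ and $r_3<7.92$. Also $A\ge y_0\ge1/(1+t/10)$, so Jensen's inequality gives
$$\langle A\rangle\ge\langle y_0\rangle\ge\langle1\rangle/1.119,\qquad\langle tA\rangle\ge\langle t\rangle/1.408.\tag{15}$$

For a fixed sequence $(z_k)$ of polynomial growth, summation by parts gives
$$\partial_\tau\sum_k(1-\beta)\beta^kz_k=\sum_k(k+1)(1-\beta)^2\beta^k\,(z_{k+1}-z_k).\tag{16}$$
The weights on the right sum to one.

*Proof of the Gaussian part of Proposition 3.5.* We have $0\le y_{k+1}-y_k\le t\sigma^2\delta^2$. By (16), $0\le\partial_{\tau_1}A\le t\sigma^2\delta^2$ and $\partial_{\tau_1}B\ge y_0$. Also $D\le1/\delta$ and $a^2\sigma^2\delta\le0.025$. The derivative of (13) in $\tau_1$ is therefore at least
$$\langle y_0\rangle^2-0.025\big(\langle t\rangle^2+\langle1\rangle\langle t^2\rangle\big)\ge\langle1\rangle^2\big(1.119^{-2}-0.025(r_1^2+r_1r_2)\big)>0.6\,\langle1\rangle^2 .\qquad∎$$

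*Proof of Proposition 3.4(c).* A dot denotes $\partial_{\tau_2}$. We have $\dot\nu_k=\delta^2\beta_2^k(k/\tau_2-1)\ge-\delta^2$. Since $\beta_2^{\tau_2}\le0.9^9$ and $\beta_2\le e^{-\delta}$,
$$\tau_2\dot\nu_k\le\delta^2\beta_2^{\tau_2}\sup_{x\ge0}xe^{-\delta x}\le0.0143 .$$
From $\dot y_k=-t\sigma^2y_k^2\dot\nu_k$ we get
$$-0.0143\,t/\tau_2\le\dot A/A\le t\sigma^2\delta^2,\qquad\dot B/B\le t\sigma^2\delta^2.$$

Let $\tilde\nu_k=(k+1)\delta^2\beta_2^k$, so that $\sum_k\tilde\nu_k\nu_k=\delta/(1+\beta_2)^2\le0.028$. By (16),
$$\dot\varphi/\varphi=-\frac t2\sum_k\tilde\nu_k\big(f(t\nu_{k+1})-f(t\nu_k)\big),$$
and each difference lies in $[0,t\delta\nu_k]$. Using $\beta_2/(1+\beta_2)^2\le1/4$, we obtain $-t^2/(80\tau_2)\le\dot\varphi/\varphi\le0$. Again by (16),
$$\dot D=\sum_kk\dot\nu_ky_k^2\ge\sum_k\tilde\nu_ky_k^2\ge1-0.056\,t .$$

Put $\Omega=\langle A\rangle\langle tA\rangle$. By (15),
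$$\partial_{\tau_2}\big(\langle A\rangle\langle B\rangle\big)\le\sigma^2\delta^2\tau_1\big(\langle tA\rangle\langle1\rangle+\langle A\rangle\langle t\rangle\big)\le2.53\,\sigma^2\delta^2\tau_1\,\Omega.$$
Let $\chi=0.0143\,t+t^2/80$, so that $\partial_{\tau_2}\log(\varphi A)\ge-\chi/\tau_2$. Using $0\le D\le\tau_2$ and (14),
$$\begin{aligned}\partial_{\tau_2}\big(\langle A\rangle\langle tAD\rangle\big)&\ge\langle A\rangle\big\langle tA(1-0.056\,t-\chi)\big\rangle-\langle\chi A\rangle\langle tA\rangle\\&\ge\Omega\Big(1-0.0703\,r_2-\frac{r_2r_3}{80}-0.0143\,r_1-\frac{r_1r_2}{80}\Big)>0.23\,\Omega.\end{aligned}$$
Since $\sigma^2=\lambda a^2$, the derivative of (13) in $\tau_2$ is less than $a^2\Omega\,(2.53\,\lambda\tau_1\delta^2-0.23)$. This is negative when $\lambda\tau_1\delta^2\le0.09$. ∎
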